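\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\onev}{\mathbf{1}}

\title{Agreement on Activity Driven Networks:\\ A Short Proof for Every Switching Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Ogura, Tagawa, and Masuda on the rate at which a consensus protocol on an activity driven network converges in probability. Their main theorem assumes fast switching and rests on a perturbative comparison of two expected matrix exponentials. We replace this comparison by the fact that a state fixed by a network is fixed by each of its subgraphs, combined with Markov's inequality for a high moment. The argument is self-contained and yields the same bound on the rate for every switching period, with a prefactor that may depend on the period. Their bound for the sparse model, which has at most one active node at a time, is obtained along the way, with misprints in its matrix entries corrected.
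\end{abstract}

\section{Introduction}

Consensus protocols let the nodes of a network agree on a common value through local exchanges, and they underlie many methods of coordination, estimation, and distributed computation~\cite{OFM}. When the links are random and vary in time, a basic question is how quickly the probability of a lasting disagreement decays. The usual answer comes from a second-moment argument, which bounds the decay rate by the second largest eigenvalue of an expected matrix~\cite{HM,BGPS,HE}.

For the \emph{activity driven network}~\cite{Perra}, in which each snapshot is a union of random stars, this matrix is an average over exponentially many snapshots. Ogura, Tagawa, and Masuda~\cite{OTM} obtained two bounds that are easy to compute. The first, $\gamma_{\mathrm{SP}}$, concerns a sparse model with at most one star in each snapshot. The second, $\gamma_{\mathrm{FS}}$, concerns the activity driven network itself when the switching period $\Delta t$ is sufficiently small. To prove it, they thin each snapshot to a single star and compare the expected matrix exponentials before and after thinning. Since the exponential does not preserve the semidefinite order, the comparison needs a strict positivity property of the discarded edges, an expansion in $\Delta t$, and Weyl's inequality. Later studies of consensus on activity driven networks treat the mean-square convergence of related protocols~\cite{ZRP,Hasanyan}.

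In this paper, we keep the thinning of~\cite{OTM} but never compare the two matrices. Let $L_0$ and $L$ be the Laplacian matrices of a snapshot and of its retained star. For a unit vector $x$ with zero sum, our proof is the chain
\begin{align*}
\lim_{r\to\infty}E\bigl[\norm{e^{-\Delta tL_0}x}^r\bigr]
&=P(L_0x=0)\le P(Lx=0)\\
&<E\bigl[\norm{e^{-\Delta tL}x}^2\bigr]\le\gamma_{\mathrm{FS}},
\end{align*}
followed by Markov's inequality for one large $r$. No step needs $\Delta t$ to be small, so the fast-switching assumption disappears. The exponent $r$, which enters only the prefactor, is obtained by compactness and is not explicit.

The closest earlier idea is due to Bajovi\'c, Xavier, Moura, and Sinopoli~\cite[Theorem~9]{BXMS}. For independent and identically distributed (i.i.d.) symmetric stochastic matrices with positive diagonals and with positive entries bounded away from zero, they showed that the exact rate of convergence in probability is set by the most likely collection of snapshots whose union is disconnected. That the rate depends only on the law of the graphs is therefore their discovery, and the asymptotic content of Proposition~\ref{prop:moment}(b) below follows from their theorem. Their proof uses stopping times, estimates of Fiedler values, and a counting argument. We need neither their theorem nor these tools, because the high-moment argument takes a few lines. Higher moments have been used for gossip algorithms before, by way of tensor powers~\cite{Gerencser}.

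Section~\ref{sec:setting} describes the model and proves the moment bound. Section~\ref{sec:sparse} treats a single random star and the sparse model. Section~\ref{sec:fast} proves the main theorem, and Section~\ref{sec:example} illustrates it. The appendix, which the main theorem does not use, recovers the second-moment prefactor for small $\Delta t$.

\subsection{Mathematical Preliminaries}

All networks are simple and undirected, with node set $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. We write $e_i$ for the $i$th standard basis vector, $\onev_{\mathcal N}=\sum_{j\in\mathcal N}e_j$, and $\onev=\onev_{\mathcal V}$. The orthogonal projection onto $\onev^\perp$ is $\Pi$, and $\mathcal U$ is the Euclidean unit sphere of $\onev^\perp$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\dots\le\lambda_n$.

The Laplacian matrix $L$ of a network is the symmetric matrix with $x^\top Lx=\sum(x_i-x_j)^2$, the sum running over the edges $\{i,j\}$. Thus $L$ is positive semidefinite, and
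\begin{equation}\label{eq:kernel}
Lx=0\iff x_i=x_j\text{ for every edge }\{i,j\}.
\end{equation}
For $t>0$, the symmetric matrix $e^{-tL}$ fixes $\onev$ and hence commutes with $\Pi$. Diagonalizing $L$ shows that every unit vector $x$ satisfies
\begin{equation}\label{eq:contraction}
\begin{cases}
\norm{e^{-tL}x}=1,&\text{if }Lx=0,\\
0<\norm{e^{-tL}x}<1,&\text{otherwise.}
\end{cases}
\end{equation}

\section{Problem Setting}\label{sec:setting}

We recall the network model and the protocol, and then reduce the convergence analysis to a condition on one snapshot.

\subsection{Activity Driven Network}

Fix an integer $1\le m\le n-1$ and activity rates $a_1,\dots,a_n\in(0,1]$. A \emph{uniform star at $i$} is the network whose edges join $i$ to the members of a uniformly random $m$-element subset of $\mathcal V\setminus\{i\}$.

\begin{definition}[\cite{Perra}]\label{defn:adn}
The activity driven network is an i.i.d.\ sequence $\{G_k\}_{k\ge0}$ of networks. To draw a snapshot, activate the nodes independently, node $i$ with probability $a_i$, and take the union of independent uniform stars at the activated nodes.
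\end{definition}

\subsection{Consensus Protocol}

Let $\{G_k\}_{k\ge0}$ be any i.i.d.\ sequence of networks, with Laplacian matrices $L_k$, and let $\Delta t>0$. During the $k$th period of length $\Delta t$, the state follows $dx/dt=-L_kx$. Its samples $z_k=x(k\Delta t)$ thus satisfy
\begin{equation}\label{eq:protocol}
z_{k+1}=e^{-\Delta tL_k}z_k,\qquad z_0\in\mathbb R^n.
\end{equation}
We seek bounds of the form
\begin{equation}\label{eq:tail}
P\Bigl(\sup_{k\ge K}\norm{\Pi z_k}\ge\epsilon\Bigr)
\le\Bigl(\frac{\norm{\Pi z_0}}{\epsilon}\Bigr)^{r}\gamma^K,
\end{equation}
always understood to hold for all $z_0\in\mathbb R^n$, $\epsilon>0$, and $K\ge0$. If $\gamma<1$, then, whatever the value of $r$, the probability in~\eqref{eq:tail} tends to zero exponentially with decay rate at most $\gamma$.

For a positive integer $r$, define
\[
f_r(x)=E\bigl[\norm{e^{-\Delta tL_0}x}^r\bigr].
\]
The expectation is a finite sum, so $f_r$ is continuous. Part~(a) of the next proposition is the standard argument, which is usually run with $r=2$~\cite{HM,BGPS}. Part~(b) uses the covering argument familiar from Dini's theorem.

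\begin{proposition}\label{prop:moment}
Let $\Delta t>0$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $f_r\le\gamma$ on $\mathcal U$, then \eqref{eq:tail} holds.
\item[(b)] If $P(L_0x=0)<\gamma$ for every $x\in\mathcal U$, then \eqref{eq:tail} holds for some $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The vectors $y_k=\Pi z_k$ satisfy $y_{k+1}=e^{-\Delta tL_k}y_k$, and $L_k$ is independent of $y_k$. By homogeneity,
\[
E[\norm{y_{k+1}}^r]=E[f_r(y_k)]\le\gamma E[\norm{y_k}^r],
\]
so $E[\norm{y_K}^r]\le\gamma^K\norm{y_0}^r$. By~\eqref{eq:contraction}, the supremum in~\eqref{eq:tail} equals $\norm{y_K}$. Markov's inequality now gives~\eqref{eq:tail}.

(b) By~\eqref{eq:contraction}, for $x\in\mathcal U$ the numbers $f_r(x)$ decrease to $P(L_0x=0)$ as $r\to\infty$. The relatively open sets $\{x\in\mathcal U: f_r(x)<\gamma\}$ therefore increase with $r$ and cover the compact set $\mathcal U$. One of them equals $\mathcal U$, and (a) applies.
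\end{proof}

\section{Sparse Networks}\label{sec:sparse}

This section concerns snapshots with at most one star. Let $c_1,\dots,c_n\ge0$ satisfy $0<\sum_ic_i\le1$. A \emph{$c$-star} is a random network that is a uniform star at $i$ with probability $c_i$, and has no edges with probability $1-\sum_ic_i$.

Put $T=2\Delta t$. Let $L^{(i)}$ be the Laplacian matrix of a uniform star at $i$, and define $M_i=E[e^{-TL^{(i)}}]$. Both bounds of~\cite{OTM} are values of the function
\begin{equation}\label{eq:gamma}
\gamma(c)=1-\sum_{i=1}^nc_i+\lambda_{n-1}\biggl(\sum_{i=1}^nc_iM_i\biggr).
\end{equation}
We first make $M_i$ explicit. The entries serve to evaluate~\eqref{eq:gamma} and play no part in the convergence argument.

\begin{proposition}\label{prop:entries}
The matrix $M_i$ is symmetric with unit row sums. For distinct nodes $i$, $j$, $\ell$,
\begin{align*}
[M_i]_{ij}&=\frac{m\,(1-e^{-(m+1)T})}{(m+1)(n-1)},\\
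[M_i]_{\ell j}&=\frac{(m-1)\bigl(m+e^{-(m+1)T}-(m+1)e^{-T}\bigr)}{(m+1)(n-1)(n-2)},
\end{align*}
where only the first formula is present if $n=2$.
\end{proposition}

\begin{proof}
Every realization of $e^{-TL^{(i)}}$ is symmetric and fixes $\onev$, which gives the first claim. Let $\mathcal N$ be the set of nodes chosen by $i$, and let $j\ne i$. If $j\notin\mathcal N$, column $j$ of $e^{-TL^{(i)}}$ is $e_j$. If $j\in\mathcal N$, write
\[
e_j=\frac{\onev_{\mathcal N}+e_i}{m+1}
+\frac{\onev_{\mathcal N}-me_i}{m(m+1)}
+\Bigl(e_j-\frac{\onev_{\mathcal N}}{m}\Bigr).
\]
The matrix $L^{(i)}$ multiplies the three terms by $0$, $m+1$, and $1$, respectively. Hence column $j$ has the entries
\[
\frac{1-e^{-(m+1)T}}{m+1}
\quad\text{and}\quad
\frac1{m+1}+\frac{e^{-(m+1)T}}{m(m+1)}-\frac{e^{-T}}m
\]
at $i$ and at $\ell\in\mathcal N\setminus\{j\}$, and vanishes outside $\mathcal N\cup\{i\}$. To take expectations, multiply these entries by $P(j\in\mathcal N)=\frac m{n-1}$ and $P(j,\ell\in\mathcal N)=\frac{m(m-1)}{(n-1)(n-2)}$, respectively.
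\end{proof}

\begin{remark}\label{rem:misprint}
The proof of~\cite[Proposition~3.1]{OTM} identifies $M_i$ with the same expectation. The entries displayed in equations (8) and (9) of its arXiv version contain misprints; for instance, some diagonal entries exceed one. We use the corrected entries. Remark~\ref{rem:literal} shows that the fast-switching theorem also holds with the entries as printed.
\end{remark}

The next proposition contains all that the convergence argument needs about $\gamma(c)$.

\begin{proposition}\label{prop:star}
Let $L$ be the Laplacian matrix of a $c$-star. For all $\Delta t>0$ and $x\in\mathcal U$,
\[
P(Lx=0)<E\bigl[\norm{e^{-\Delta tL}x}^2\bigr]\le\gamma(c)<1.
\]
\end{proposition}

\begin{proof}
The matrix $W=E[e^{-TL}]$ equals $(1-\sum_ic_i)I+\sum_ic_iM_i$, so $\gamma(c)=\lambda_{n-1}(W)$. Take $i$ with $c_i>0$. Since $x$ is not constant, some $j$ has $x_j\ne x_i$, and the edge $\{i,j\}$ appears with positive probability. Thus $P(Lx\ne0)>0$, and \eqref{eq:contraction} gives
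\[
P(Lx=0)<E\bigl[\norm{e^{-\Delta tL}x}^2\bigr]=x^\top Wx<1.
\]
Because $W$ is symmetric and $W\onev=\onev$, it follows that $\lambda_{n-1}(W)=\max_{x\in\mathcal U}x^\top Wx<1$.
\end{proof}

The sparse model of~\cite{OTM} is an i.i.d.\ sequence of $a$-stars, and its bound is now immediate.

\begin{theorem}[{\cite[Theorem~3.2]{OTM}}]\label{thm:sparse}
Assume that $\sum_ia_i\le1$ and that the snapshots are i.i.d.\ $a$-stars. For every $\Delta t>0$, the protocol~\eqref{eq:protocol} satisfies~\eqref{eq:tail} with $r=2$ and $\gamma=\gamma_{\mathrm{SP}}:=\gamma(a)<1$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:star} and~\ref{prop:moment}(a).
\end{proof}

\section{Fast- and Slow-Switching Networks}\label{sec:fast}

We return to the activity driven network of Definition~\ref{defn:adn}. The set of activated nodes equals $S\subseteq\mathcal V$ with probability
\[
p_S=\prod_{i\in S}a_i\prod_{j\notin S}(1-a_j).
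\]
As in~\cite{OTM}, fix an arbitrary probability distribution $(\beta_{S,i})_{i\in S}$ on each nonempty set $S$, and put
\[
b_i=\sum_{S\ni i}p_S\beta_{S,i}
=p_{\{i\}}+\sum_{S\ni i,\ |S|\ge2}p_S\beta_{S,i}.
\]
Then $\sum_ib_i=1-p_\emptyset\in(0,1]$. The following is \cite[Theorem~4.1]{OTM} without the assumption that $\Delta t$ is small.

\begin{theorem}\label{thm:main}
Consider the protocol~\eqref{eq:protocol} on the activity driven network, with any $\Delta t>0$. Then
\[
\gamma_{\mathrm{FS}}:=1-\sum_{i=1}^nb_i+\lambda_{n-1}\biggl(\sum_{i=1}^nb_iM_i\biggr)<1,
\]
and \eqref{eq:tail} holds with $\gamma=\gamma_{\mathrm{FS}}$ for some $r$ independent of $z_0$, $\epsilon$, and $K$. In particular, for every $\epsilon>0$, the probability $P(\sup_{k\ge K}\norm{\Pi z_k}\ge\epsilon)$ decays exponentially in $K$ at a rate of at most $\gamma_{\mathrm{FS}}$.
\end{theorem}

\begin{proof}
If the activated set $S$ of $G_0$ is nonempty, select $i\in S$ with probability $\beta_{S,i}$, independently of the stars, and keep only the star created by $i$. If $S$ is empty, keep no edges. The result is a $b$-star contained in $G_0$; let $L$ be its Laplacian matrix. By~\eqref{eq:kernel}, $L_0x=0$ implies $Lx=0$. Proposition~\ref{prop:star} therefore gives
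\begin{equation}\label{eq:chain}
P(L_0x=0)\le P(Lx=0)<\gamma(b)=\gamma_{\mathrm{FS}}<1
\end{equation}
for all $x\in\mathcal U$, and Proposition~\ref{prop:moment}(b) finishes the proof.
\end{proof}

\begin{remark}\label{rem:literal}
The probability $P(L_0x=0)$ takes finitely many values as $x$ varies, so we may define
\[
\rho=\max_{x\in\mathcal U}P(L_0x=0).
\]
This number does not depend on $\Delta t$, and $\rho<1$ by~\eqref{eq:chain}. By Proposition~\ref{prop:moment}(b), the decay rate is at most $(1+\rho)/2$ for every $\Delta t$. The matrices printed in~\cite{OTM}, which are defined for $n\ge3$, tend to $I$ as $\Delta t\to0$. The value of $\gamma_{\mathrm{FS}}$ computed from them thus tends to one, and exceeds $(1+\rho)/2$ for small $\Delta t$. Hence \cite[Theorem~4.1]{OTM} also holds exactly as printed.
\end{remark}

\section{Numerical Example}\label{sec:example}

We compare $\gamma_{\mathrm{FS}}$ with the best possible rate. Proposition~\ref{prop:moment}(b) applies to every $\gamma>\rho$. Conversely, if $z_0\in\mathcal U$ attains the maximum defining $\rho$, then $z_K=z_0$ with probability at least $\rho^K$. So $\rho$ is the exact worst-case decay rate. By~\eqref{eq:kernel}, it equals the maximum, over partitions of $\mathcal V$ into two nonempty parts, of the probability that no edge of $G_0$ joins the parts. This agrees with the rate found in~\cite{BXMS}.

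Let $n=3$, $m=1$, $a_i=1/2$, and $\beta_{S,i}=1/|S|$, so that $b_i=7/24$. By Proposition~\ref{prop:entries}, every off-diagonal entry of $\sum_ib_iM_i$ equals $\frac7{48}(1-e^{-4\Delta t})$. Therefore
\[
\gamma_{\mathrm{FS}}=1-\tfrac7{16}(1-e^{-4\Delta t}),
\]
which decreases from $1$ to $9/16$ as $\Delta t$ grows. Every partition into two parts singles out one node, and this node is isolated with probability $\rho=\frac12(\frac34)^2=9/32$. The bound thus lies above the exact rate at every period, as Theorem~\ref{thm:main} asserts.

\section{Conclusion}

The main bound of~\cite{OTM} follows from an inclusion between the kernels of two Laplacian matrices, together with Markov's inequality for a high moment. This route needs no eigenvalue perturbation and shows that the bound on the rate of convergence in probability is valid for every switching period. We make no claim that $\gamma_{\mathrm{FS}}$ bounds the mean-square rate for every period.

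\section*{Appendix}

The statement of \cite[Theorem~4.1]{OTM} concerns only the decay rate, but the argument given there also aims at the prefactor with $r=2$. For completeness, we show that $r=2$ is admissible in Theorem~\ref{thm:main} when $\Delta t$ is sufficiently small. Let $L$ be as in the proof of that theorem, and let $R=L_0-L$ be the Laplacian matrix of the discarded edges. By Propositions~\ref{prop:moment}(a) and~\ref{prop:star}, it suffices to show that
\begin{equation}\label{eq:second}
f_2(x)\le E\bigl[\norm{e^{-\Delta tL}x}^2\bigr],\qquad x\in\mathcal U.
\end{equation}

If $m\le n-2$, we use the first-order comparison of~\cite{OTM}. Take $i$ with $\beta_{\mathcal V,i}>0$. For each $j\ne i$, there is a positive probability that all nodes are activated, $i$ is selected, $j$ chooses $i$, and $i$ does not choose $j$. The edge $\{i,j\}$ is then discarded. Hence $x^\top E[R]x$ has a positive minimum on $\mathcal U$. The right side of~\eqref{eq:second} minus the left side equals $Tx^\top E[R]x+O(T^2)$, uniformly on $\mathcal U$, which is positive for small $T$.

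If $m=n-1$, this strict positivity can fail, and we argue directly. Either $L=0$, or $L=I+ne_ie_i^\top-e_i\onev^\top-\onev e_i^\top$ for the selected node $i$, in which case $Re_i=R\onev=0$. In both cases $L$ and $R$ commute. Thus $e^{-\Delta tL_0}=e^{-\Delta tR}e^{-\Delta tL}$, and \eqref{eq:second} follows from~\eqref{eq:contraction}.

\end{document}
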